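# Which Contingency Tables Determine the Database? Connectivity, Density, and Reconstruction without Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The reconstruction attacks of Kasiviswanathan, Rudelson, Smith and Ullman use all marginal tables of a given order, together with extensive prior knowledge of the rows. We study an arbitrary family of tables and an adversary who sees nothing else.

The database has $n$ independent, uniformly random rows with $d$ binary attributes. Each table involves at most a constant number $k$ of attributes. The family is viewed as a hypergraph on the attributes, closed under taking subsets. We prove the following.

- **Connectivity governs complete reconstruction.** Suppose that after the deletion of any $\lceil\log d\rceil^4$ attributes, every cut is crossed by $n\cdot\mathrm{polylog}(d)$ edges. Then with high probability the tables determine the whole database, even among fractional databases. Conversely, suppose that deleting at most $\frac12\log n$ attributes leaves a cut with $o(n/\log n)$ edges, where $n\to\infty$ and $n\le2^{d/5}$. Then with high probability they do not.
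- **Density governs the onset of disclosure.** Let $\tau$ be the largest number of edges per attribute in a subhypergraph. If $n\le\tau/\mathrm{polylog}(d)$, the tables reveal every record exactly on some set of attributes, and the associated log-linear model has no maximum likelihood estimate. If $n\ge\Omega(\tau+\log^2d)$, the estimate exists. Both statements hold with high probability.
- **Noise must be nearly $\sqrt n$.** If $n\le\tau/\mathrm{polylog}(d)$, adversarial noise of size $\sqrt n/\mathrm{polylog}(d)$ still allows almost all of a fixed collection of low-order parities to be reconstructed for almost every record.

The attacks are information-theoretic. We do not give polynomial-time versions.

## 1 Introduction

A statistical agency that publishes contingency tables must decide which ones to publish. A basic test of that decision is whether the records can be recovered from the tables.

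Building on Dinur and Nissim [7], Kasiviswanathan, Rudelson, Smith and Ullman [11] showed that the collection of all $k$-attribute tables supports reconstruction, even under substantial noise. Their adversary starts with a great deal of information. In one attack it knows every column but one. In the other it knows two candidates for every row. Either assumption makes the tables linear in the secret, and a singular value bound completes the attack. They also ask which properties of a set of queries are responsible for such lower bounds.

The attacks on census publications [1, 9, 17] are different. They start from an irregular family of tables and solve for all the records at once. Whether the solution is unique has been a point of dispute [19].

We address this problem for every family of tables of bounded order, using uniformly random data as in [11]. The answer is expressed by two elementary parameters of the family: its connectivity and its density.

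### 1.1 Our Contributions

The database $D$ consists of independent uniform rows $x_1,\dots,x_n\in\{\pm1\}^d$. Fix $k\ge2$, and suppose that each released table involves at most $k$ attributes. Let $\mathcal H$ contain every nonempty set of attributes that lies within a released table. Write $\chi_S(x)=\prod_{u\in S}x(u)$. Knowing the tables is equivalent to knowing $n$ and the numbers

$$T_S=\sum_{i=1}^n\chi_S(x_i),\qquad S\in\mathcal H.$$

A *fit* is a probability distribution $\nu$ on $\{\pm1\}^d$ with $\mathbb E_\nu\chi_S=T_S/n$ for all $S\in\mathcal H$. Every database with the same tables gives a fit. A set $U$ of attributes is *exposed* if the rows are distinct on $U$ and every fit has the same marginal on $U$ as $D$. In that case any fit reveals all $n$ records on $U$.

A *separation* is a partition $[d]=A\cup C\cup B$ with $A$ and $B$ nonempty. A set *crosses* it if it meets both $A$ and $B$. Define

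$$\lambda_c=\min_{|C|\le c}\#\{S\in\mathcal H:\ S\text{ crosses}\},\qquad \tau=\max_{U\neq\emptyset}\frac{\#\{S\in\mathcal H:\ S\subseteq U\}}{|U|},$$

where the minimum is over separations.

Logarithms are to base 2, and $L=\lceil\log d\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$, uniformly in $\mathcal H$ and $n$. The constants $K=O(k^2)$ and $K'$ below depend only on $k$.

**(1) Complete Reconstruction.**

**Theorem 1.1 (Connectivity).**

(a) *If $\lambda_{L^4}\ge nL^K$, then w.o.p. the empirical distribution of $D$ is the only fit.*

(b) *Suppose a separation with $\lambda$ crossing sets satisfies $(2^{|C|}+\lambda)\log(n+1)\le\epsilon n$. Then the tables determine $D$ among $n$-row databases, up to the order of the rows, with probability at most $\epsilon+n^22^{-d/2}$.*

The two parts allow different separator sizes, roughly $\log^4d$ and $\log n$. They determine the threshold up to polylogarithmic factors whenever the corresponding connectivities are comparable. Separators must enter the answer in some form. Two groups of tables that share only a few attributes cannot be linked record by record, however many tables each group contains.

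**(2) The Onset of Disclosure.** The hierarchical log-linear model with interactions $\mathcal H$ has a maximum likelihood estimate (MLE) exactly when some fit is strictly positive [8].

**Theorem 1.2 (Density).**

(a) *If $\tau\ge nL^K$, there is a set $U$ of at least $L^7$ attributes, depending only on $\mathcal H$ and $n$, that is exposed w.o.p. In particular, w.o.p. the MLE does not exist.*

(b) *If $n\ge K'(\tau+L^2)$, then w.o.p. the MLE exists, and for every nonempty $U\notin\mathcal H$ there are two fits with different marginals on $U$.*

**(3) Noisy Tables.**

**Theorem 1.3 (Noise).** *Suppose $\tau\ge nL^K$. There is a distribution $\pi$ on sets of at most $2k-2$ attributes, depending only on $\mathcal H$ and $n$, with the following property. Put*

$$\mathrm{dist}(x,y)=\Pr_{S\sim\pi}[\chi_S(x)\ne\chi_S(y)].$$

*There is an adversary who, w.o.p. over $D$, given any numbers within $\eta$ of the $T_S$, outputs $y_1,\dots,y_n$ that satisfy, after reordering,*

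$$\frac1n\sum_i\mathrm{dist}(y_i,x_i)=O\!\left(L^{10}\eta/\sqrt n\right).$$

*In contrast, any fixed point is w.o.p. at distance at least $0.49$ from every row.*

| Released tables | Some set of attributes is exposed for $n$ up to | Whole database is determined for $n$ up to |
|---|---|---|
| All $k$-attribute tables | $\widetilde\Theta(d^{k-1})$ | $\widetilde\Theta(d^{k-1})$ |
| All those within windows of $w\ge L^5$ consecutive attributes | $\widetilde\Theta(w^{k-1})$ | $\widetilde\Theta(w^{k-1})$ |
| All those within each half of $[d]$, and $j$ disjoint pairs joining the halves, $2L^4\le j\le d/4$ | $\widetilde\Theta(d^{k-1})$ | $\widetilde\Theta(j)$ |

*Table 1: Three special cases. The middle column concerns sets $U\notin\mathcal H$. Tildes hide polylogarithmic factors in $d$, and the entries are meaningful when they exceed these factors.*

### 1.2 Significance of the Results

**Arbitrary publications.** We assume no symmetry, regularity, expansion or randomness of the family. It may be a graph of large girth, a long chain of small clusters, or a mixture of tables of different orders. Apart from polylogarithmic factors and the gap in separator size, a small cut is the only obstacle to complete reconstruction.

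**Integrality is not needed.** Part (a) of Theorem 1.1 uses only nonnegativity, whereas part (b) applies even to an adversary who also uses integrality. In the range of part (a), any synthetic distribution that reproduces the tables exactly is the confidential database itself.

**Maximum likelihood.** Theorem 1.2 locates the sample size needed for the MLE in every binary hierarchical model of bounded order, for uniform data and up to polylogarithmic factors. Gaussian models behave differently. On the complete bipartite graph $K_{w,w}$ the Gaussian threshold is of order $\sqrt w$ [4], while the binary threshold is $\widetilde\Theta(w)$.

**Noise.** Theorem 1.3 reaches the $\widetilde\Omega(\sqrt n)$ distortion bound of [11] with no side information and for any sufficiently dense family. The order $\sqrt n$ is optimal, since releasing scaled tables of a random half of the rows hides the other half [11, Appendix B].

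### 1.3 Known Results and Related Techniques

The linear attacks of [11] were sharpened and extended in [5, 12, 22]. Linear independence of random Boolean tensor powers at the dimension threshold is studied in [18]. These works concern recovery once the feature vectors are known.

When all $k$-attribute tables are released, our problem is essentially tensor decomposition with sign vectors. The algorithm of [2] trades running time against rank, between $d^{k/2}$ and $d^{k-1}$. We therefore do not claim the exponent in the first row of Table 1 as new. Our contribution is the treatment of all families.

For worst-case data, neighborliness of marginal polytopes [10] gives uniqueness for only a constant number of rows. Deciding such questions for given tables is hard in general [6].

The closest analogue of Theorem 1.1 that we know is Villányi's theorem that $n(n+1)$-connected graphs are globally rigid in $\mathbb R^n$ [25]. It concerns pairwise measurements of generic real points. Our entries are single bits, our measurements have any bounded order, and our bound is nearly linear in $n$.

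Several ideas in the proof are borrowed.

- The certificates are energy functions of associative memories, built by the pseudoinverse rule [21] and by Hebb's rule. Such memories on expanders were analyzed in [15].
- Counting low-weight patterns by random sampling follows cut counting and code sparsification [13, 14].
- Passing to a minimal dense substructure to obtain expansion is standard in extremal graph theory.

The main new step is to apply this last idea to an expected *rank*. This forces separate local matches to the database to come from a single record (Lemmas 3.4 and 3.6).

### 1.4 Preliminaries

Throughout, $d$ is sufficiently large, and implicit constants depend only on $k$. We have $|\mathcal H|\le d^k$, so $n\le d^k$ in Sections 2–5. We use the parameters

$$h=L^{10},\qquad \Delta=nL^{2k+7},\qquad h_1=L^{27k+11},\qquad \Delta_1=\Delta h_1^{k+1},$$

and define $K$ by $nL^K=L^{10}\Delta_1$.

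Sets of attributes are also regarded as vectors in $\mathbb F_2^d$, with symmetric difference $\triangle$ as addition. The values of $\chi_S(x)$ on a family of sets determine its values on their span. A family *covers* the attributes in its union.

Besides the inequalities of Hoeffding and McDiarmid, we use two standard facts.

**Hypercontractivity** [20, Chapter 9]. If $P$ has degree at most $k$ on the cube, then $\Pr[|P|>L^k\|P\|_2]\le e^{-\Omega(L^2)}$. If $P$ has degree at most 2, then $\|P\|_2\le9\|P\|_1$.

**Matrix Chernoff bound** [23]. Let $Z$ be a sum of independent positive semidefinite matrices of dimension $d^{O(1)}$, each of norm at most $R$. Then w.o.p. $\|Z\|\le6\|\mathbb EZ\|+RL^2$.

### 1.5 Organization of the Paper

Section 2 derives Theorems 1.1(a) and 1.2(a) from two propositions, which are proved in Sections 3 and 4. Section 5 treats noise. The two converses are in Appendix A.

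## 2 From Local Exposure to Complete Reconstruction

The first proposition creates exposed sets, and the second enlarges them. All the sets they produce are chosen without looking at $D$.

**Proposition 2.1 (Creation).** *Suppose a nonempty family $\mathcal G\subseteq\mathcal H$ has at least $\Delta_1$ times as many members as it covers attributes. Then there is a set $U$ with $|U|\ge L^7$ that contains a member of $\mathcal G$ and is exposed w.o.p.*

**Proposition 2.2 (Merging).** *Let $B_1,\dots,B_r\subseteq[d]$ with $r\le d^k$, and let $\mathcal E\subseteq\mathcal H$. Let $R$ be a set of attributes, each lying in exactly one $B_b$ and in at most $\Delta_1$ members of $\mathcal E$. Suppose every member of $\mathcal E$ meets $R$ in exactly one attribute. Let $U_0$ be the union of all the $B_b$ and all the members of $\mathcal E$, and suppose*

$$\sum_b|B_b|+\frac{|\mathcal E|}{2L^6\Delta_1}>|U_0|+2L^2r\log(2r).\tag{1}$$

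*Then there are a nonempty $X\subseteq[r]$ and a family $\mathcal E'\subseteq\mathcal E$, with $|X|\ge2$ or $\mathcal E'\ne\emptyset$, for which the following holds w.o.p. If all $B_b$ with $b\in X$ are exposed, then so is the union of these sets and the members of $\mathcal E'$.*

We interpret $0\log0$ as $0$.

Theorem 1.2(a) is immediate from Proposition 2.1. Since $2^{|U|}>n$, every fit has zeros, so the MLE does not exist.

*Proof of Theorem 1.1(a).* We maintain a list of sets called *bodies*, initially empty. A member of $\mathcal H$ is *loose* if no body contains it. Apply the following steps for as long as possible.

1. If Proposition 2.1 applies to a family of loose sets, add the resulting $U$ as a body.
2. If Proposition 2.2 applies to the bodies and a family of loose sets, replace the bodies in $X$ by the resulting union.

Each step decreases twice the number of loose sets plus the number of bodies. Hence there are at most $2d^k$ steps, and there are never more than $d^k$ bodies. The process is deterministic, so w.o.p. all bodies are exposed. It remains to show that one of the final bodies is $[d]$.

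Suppose the process ends with $r$ bodies and with $F$ attributes in no body. Call an attribute *shared* if it lies in at least two bodies. Inequality (1) fails for $\mathcal E=\emptyset$, so

$$\sum_b|B_b|-\Big|\bigcup_bB_b\Big|=O(L^3r).$$

Thus there are $O(L^3r)$ incidences between bodies and shared attributes.

Next we count the loose sets. Step 1 is unavailable, so by Hall's theorem each loose set can be assigned one of its attributes as a *pivot*, with no attribute used more than $\Delta_1$ times. At most $\Delta_1(F+O(L^3r))$ loose sets have a pivot that is shared or lies in no body.

Let $m$ be the number of remaining loose sets. Form $R$ by including each unshared attribute of a body independently with probability $1/2$. For some outcome, at least $2^{-k}m$ of these sets meet $R$ exactly in their pivot. Take them as $\mathcal E$. Since (1) fails and $|U_0|\le\sum_b|B_b|+F$, we get $m=O(L^6\Delta_1)(F+L^3r)$. In total there are

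$$O(L^9\Delta_1)(F+r)$$

loose sets.

A *unit* is a body, or a single attribute lying in no body. The unshared parts of the $F+r$ units are disjoint, and each loose set meets at most $k$ of them. By averaging, some unit has $O(L^3)$ shared attributes and has an unshared part that meets $O(L^9\Delta_1)$ loose sets.

Let $A$ be the unshared part of this unit, $C$ its shared part, and $B$ its complement. Then $|C|\le L^4$. Also $A\neq\emptyset$, because bodies have at least $L^7$ attributes. Every member of $\mathcal H$ that meets both $A$ and $B$ is loose. If $B$ were nonempty, we would have $\lambda_{L^4}<L^{10}\Delta_1=nL^K$, contrary to assumption. So the unit is $[d]$. ∎

## 3 Exposing a Dense Family: Proof of Proposition 2.1

We construct a polynomial in the span of $1$ and the $\chi_S$, $S\in\mathcal H$, that is nonnegative on the cube and vanishes on the rows. Its expectation is then zero under every fit, so every fit is supported on its zeros.

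The polynomial has one term for each of many *center* attributes. Each term predicts the center from the attributes tabulated with it. It is zero when $x$ locally agrees with a row, and otherwise it is positive only on average over the center's column. The difficulty is to make the sum nonnegative for every $x$. For this we show that very few points agree locally with rows at almost all centers.

### 3.1 Row Products

Let $\mathcal F$ be any family of $N$ distinct sets of at most $k$ attributes, possibly including $\emptyset$. Put $\phi(x)=N^{-1/2}(\chi_S(x))_{S\in\mathcal F}$. Let $\Phi$ be the matrix with columns $\phi_i=\phi(x_i)$, and let $G=\Phi^\top\Phi$. The following estimates use the decoupling method for independent columns [24].

**Lemma 3.1.** *W.o.p., $\|\Phi\|^2\le6n/N+L^2$. If $N\ge\Delta/L^2$, then w.o.p. $\|G-I\|\le1/L$, and the columns $\psi_i$ of $\Phi G^{-1}$ satisfy*

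$$\|\psi_i-\phi_i\|_\infty=O(L^{-1}N^{-1/2}).$$

*Proof.* We have $\|\phi_i\|=1$ and $\mathbb E\phi_i\phi_i^\top=I/N$. The first claim is therefore the matrix Chernoff bound.

Now let $N\ge\Delta/L^2=nL^{2k+5}$. Fix $J\subseteq[n]$ and condition on the rows in $J$. W.o.p. $\|\Phi_J\|^2\le2L^2$. The vectors $\Phi_J^\top\phi_j$, $j\notin J$, are independent, with second moment matrix $\Phi_J^\top\Phi_J/N$. By hypercontractivity, w.o.p. each has squared norm at most $nL^{2k}/N$. Replace any longer vector by zero and apply the matrix Chernoff bound. This gives, w.o.p.,

$$\|\Phi_J^\top\Phi_{J^c}\|^2=O(nL^{2k+2}/N)=O(L^{-3}).$$

The matrix $G-I$ is four times the average, over all $J$, of these blocks padded with zeros. Every block has norm at most $n$. By Markov's inequality, w.o.p. the bound fails for only a $d^{-\omega(1)}$ fraction of the sets $J$. Hence $\|G-I\|\le1/L$.

Finally, let $\Pi$ project onto the span of the columns other than $\phi_i$. Then

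$$\psi_i=(G^{-1})_{ii}(\phi_i-\Pi\phi_i).$$

The projection $\Pi$ is independent of $x_i$, and w.o.p. its diagonal entries are at most $2n/N$. Given $\Pi$, coordinate $S$ of $\Pi\phi_i$ is a polynomial in $x_i$ with $L_2$ norm $(\Pi_{SS}/N)^{1/2}$. By hypercontractivity it is w.o.p. at most $L^{-1}N^{-1/2}$ in absolute value. ∎

The next lemma passes from parities to individual attributes.

**Lemma 3.2.** *Fix $\mathcal E\subseteq\mathcal H$. W.o.p. the following holds for every fit $\nu$. Suppose each $x$ in the support of $\nu$ has an index $i(x)$ with $\chi_S(x)=\chi_S(x_{i(x)})$ for all $S\in\mathcal E$. Then $x(u)=x_{i(x)}(u)$ for every such $x$ and every attribute $u$ that lies in at least $\Delta/L^2$ members of $\mathcal E$.*

*Proof.* Apply Lemma 3.1 to the sets $S\setminus\{u\}$ with $u\in S\in\mathcal E$. These belong to $\mathcal H\cup\{\emptyset\}$. Since $G$ is invertible, some linear combination $Q$ of their characters equals $1$ on every row. Hence $\mathbb E_\nu Q=1$.

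On the support of $\nu$, each of these characters equals its value at $x_{i(x)}$ times $x(u)x_{i(x)}(u)$. Thus $Q(x)=x(u)x_{i(x)}(u)\in\{\pm1\}$, and this sign must always be $+1$. ∎

We also need a stability form of Khintchine's inequality. Sharper forms appear in [16].

**Lemma 3.3.** *For independent uniform signs $\varepsilon_i$ and $c_0=1/324$,*

$$\mathbb E|\langle\varepsilon,a\rangle|\le(1-c_0)\|a\|_2+c_0\|a\|_\infty.$$

*Proof.* Assume $\|a\|_2=1$, and put $Z=\langle\varepsilon,a\rangle$. Then

$$\|Z^2-1\|_2^2=2\Big(1-\sum_ia_i^4\Big)\ge2(1-\|a\|_\infty).$$

By hypercontractivity and Cauchy–Schwarz,

$$\|Z^2-1\|_2\le9\|Z^2-1\|_1\le18\sqrt{2-2\mathbb E|Z|}.$$

Combining the two bounds gives the claim. ∎

### 3.2 Local Agreement Implies Global Agreement

The definitions in this subsection are used again in Section 4.

A *system* is a set $X$ of at most $d^k$ *blocks*. Block $b$ has a set of attributes $B_b$, possibly empty, and a family $E_b\subseteq\mathcal H$. The families $E_b$ are disjoint. A *subsystem* is obtained by deleting blocks, or members of their families.

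A *configuration* consists of a point $x$ and *labels* $\ell:X\to[n]$ such that $x$ agrees with $x_{\ell(b)}$ on $B_b$ for every $b$. A set $S\in E_b$ is *violated* if $\chi_S(x)\ne\chi_S(x_{\ell(b)})$. We write $s$ for the number of violated sets, $i_0$ for a most frequent label, and $M$ for the number of blocks with a label other than $i_0$.

A *$(\rho,q)$-sample* activates each block independently with probability $\rho$. It then keeps each member of an active block's family independently with probability $q$. For $Y\subseteq X$, let $\Lambda(Y)$ be the span of the kept sets and of the singletons $\{u\}$, $u\in B_b$, over the active blocks $b\in Y$. Put

$$f(Y)=\mathbb E\dim\Lambda(Y).$$

The system is *cohesive* if every partition $Y_0,Y_1,\dots$ of $X$, with $Y_0$ a largest class, satisfies

$$\sum_jf(Y_j)-f(X)\ge2\rho L^2(|X|-|Y_0|).\tag{2}$$

**Lemma 3.4 (Agreement).** *If a system is cohesive and $\rho\ge1/d$, then w.o.p. every configuration satisfies $M\le2qs$.*

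*Proof.* Fix the sample. The *summary* of a configuration consists of $i_0$, a list of the active blocks with other labels together with those labels, and a list of the kept violated sets. Let $w$ be the total length of the two lists. There are $d^{O(w+1)}$ possible summaries of length $w$.

A summary partitions the active blocks into label classes $Y_i$. Define its *excess* by

$$e=\sum_i\dim\Lambda(Y_i)-\dim\Lambda(X).$$

A fixed summary is realized by some configuration with probability at most $2^{-e}$ over $D$. Indeed, there are $2^{\dim\Lambda(X)}$ possibilities for the values $\chi_S(x)$, $S\in\Lambda(X)$. For each possibility, the summary prescribes the parities of row $x_i$ on $\Lambda(Y_i)$, and the rows are independent and uniform.

Call the sample *bad* for $D$ if some realized summary has $e>L^2w$. Since $w=0$ implies $e=0$, this has probability at most

$$\sum_{w\ge1}d^{O(w)}2^{-L^2w}=d^{-\omega(1)}.$$

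By Markov's inequality, w.o.p. $D$ is such that a random sample is bad with probability $d^{-\omega(1)}$.

Fix such a $D$ and any configuration. Average over the sample, using (2) and $e\le nd$:

$$2\rho L^2M\le\mathbb Ee\le L^2(\rho M+\rho qs)+d^{-\omega(1)}.$$

If $M\ge1$, the last term is at most $\rho L^2M/2$. Hence $M\le2qs$. ∎

### 3.3 Extracting a Cohesive System

For the rest of Section 3, put $\rho=L^{-26}$ and $q=h/\Delta$.

**Lemma 3.5.** *Under the hypothesis of Proposition 2.1, there are disjoint sets of attributes $V,W$ with $|W|<\rho|V|$, and for each $v\in V$ a set $J_v\ni v$ and a family $E_v^\circ\subseteq\mathcal G$ of exactly $\Delta$ sets, such that:*

(i) *every $S\in E_v^\circ$ satisfies $J_v\subseteq S$, $S\setminus J_v\subseteq W$ and $S\cap V=\{v\}$;*

(ii) *every attribute outside $J_v$ lies in at most $\Delta/h$ members of $E_v^\circ$.*

*Proof.* Repeatedly delete an attribute of degree less than $\Delta_1$, along with the sets containing it. This leaves a nonempty set $U'$ of attributes, each of degree at least $\Delta_1$ in the remaining family.

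For $v\in U'$, let $J_v\ni v$ be maximal subject to lying in at least $\Delta_1h_1^{-|J_v|}$ remaining sets. Let $N_v\ge\Delta h_1$ be the number of these sets. By maximality, an attribute outside $J_v$ lies in at most $N_v/h_1$ of them.

Independently place each attribute of $U'$ in $V_0$ with probability $1/2$, in $W$ with probability $L^{-27}$, and otherwise in neither. Let $Z_v$ count those of the $N_v$ sets that satisfy $S\setminus J_v\subseteq W$. Then

$$\mathbb EZ_v\ge L^{-27k}N_v=L^{11}N_v/h_1,\qquad \mathrm{Var}\,Z_v\le2k(N_v/h_1)\,\mathbb EZ_v.$$

So $Z_v\ge L^{11}N_v/(2h_1)$ with probability at least $1/2$. Let $V$ consist of the $v$ for which this holds and $J_v\cap V_0=\{v\}$. These two conditions are independent, so $\mathbb E|V|\ge2^{-k-1}|U'|$. Since $\mathbb E|W|=L^{-27}|U'|$, some outcome has $|W|<\rho|V|$.

For $v\in V$, choose $E_v^\circ$ greedily from the $Z_v$ sets. Avoid any attribute outside $J_v$ that has already been used $\Delta/h$ times. There are at most $kh$ such attributes, and they exclude at most $khN_v/h_1$ sets. Since $Z_v>\Delta+khN_v/h_1$, we can choose $\Delta$ sets. ∎

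Regard the centers $v\in V$ as blocks, with $B_v=\emptyset$ and families $E_v^\circ$.

For a subsystem with families $E_v$, we use a second random experiment, the *pair sample*. Independently for each block $v$, with probability $\rho h$, draw $S$ and $S'$ independently and uniformly from $E_v^\circ$. Keep $S\triangle S'$ if both sets belong to $E_v$. Let $g(Y)$ be the expected dimension of the span of the differences kept by blocks in $Y$.

Both $f$ and $g$ are monotone under passing to subsystems. They also satisfy

$$g(Y)\le8kf(Y).\tag{3}$$

To see this, let $\delta_v(u)$ count the sets $S\in E_v$ with $u\in S\setminus J_v$, and put $\delta(u)=\sum_{v\in Y}\delta_v(u)$. The pair sample covers $u$ with probability at most $\min\{1,2\rho q\delta(u)\}$.

By (ii) we have $q\delta_v(u)\le1$. The $(\rho,q)$-sample therefore covers $u$ with probability at least

$$1-e^{-\rho q\delta(u)/2}\ge\tfrac18\min\{1,2\rho q\delta(u)\}.$$

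The rank of any family is at most the number of attributes it covers. For a family of sets of size at most $k$, the rank is also at least $1/k$ times that number. This proves (3).

**Lemma 3.6.** *There is a nonempty subsystem $X$, with families $E_v$, such that:*

(a) *$|E_v|\ge\Delta/L^2$ for every $v\in X$;*

(b) *the subsystem is cohesive;*

(c) *for every $v\in X$ and $S,S'\in E_v$, the pair sample spans $S\triangle S'$ with probability at least $1/2$.*

*Proof.* For a subsystem with blocks $Y$, define

$$\Psi=f(Y)+L^{-3}g(Y)+8\rho L^2|Y|\log(2|Y|)-\frac{\rho L^4}{\Delta}\sum_{v\in Y}|E_v|.$$

For the full system, $f\le|W|+\rho|V|\le2\rho|V|$ and $g\le|W|$, so $\Psi<0$. Choose a minimal subsystem $X$ with $\Psi<0$. It is nonempty, and all its proper subsystems have $\Psi\ge0$.

(a) Deleting a block $v$ does not increase $f$ or $g$, and it lowers the third term by at least $8\rho L^2$. Since $\Psi$ increases, we must have $\rho L^4|E_v|/\Delta>8\rho L^2$.

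(b) Consider a nontrivial partition with largest class $Y_0$, and put $M=|X|-|Y_0|$. Let $e_f=\sum_jf(Y_j)-f(X)$, and define $e_g$ in the same way. Every class other than $Y_0$ has at most $|X|/2$ blocks. Thus $\sum_j\Psi(Y_j)>\Psi(X)$ gives

$$e_f+L^{-3}e_g>8\rho L^2\sum_j|Y_j|\log\frac{|X|}{|Y_j|}\ge8\rho L^2M.$$

The inequality $\Psi(Y_0)>\Psi(X)$ gives $f(X)-f(Y_0)\le\rho L^4M$. By monotonicity and (3),

$$e_g\le\sum_{j\ge1}g(Y_j)\le8k\sum_{j\ge1}f(Y_j)\le8k(e_f+\rho L^4M).$$

Substituting this bound yields $e_f\ge2\rho L^2M$.

(c) Let $\Sigma$ be the span of the differences kept by blocks other than $v$. Deleting $S$ from $E_v$ lowers $g$ by at least

$$\frac{\rho h}{\Delta^2}\sum_{S''\in E_v}\Pr[S\triangle S''\notin\Sigma].$$

By minimality, this quantity is less than $\rho L^7/\Delta$. Using (a), the average of $\Pr[S\triangle S''\notin\Sigma]$ over $S''\in E_v$ is at most $L^9/h=1/L$.

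The same holds with $S'$ in place of $S$. Hence for some $S''$, both $S\triangle S''$ and $S'\triangle S''$ lie in $\Sigma$ with probability at least $1-2/L$. Their sum is $S\triangle S'$. ∎

### 3.4 Counting Near-Solutions

Fix the system of Lemma 3.6. For $v\in X$, put

$$\phi_v(x)=|E_v|^{-1/2}\big(\chi_{S\setminus\{v\}}(x)\big)_{S\in E_v}.$$

Let $t_v(x)$ be the least fraction of coordinates in which $\phi_v(x)$ differs from one of the $2n$ vectors $\pm\phi_v(x_i)$. Define

$$t(x)=\sum_vt_v(x),\qquad s(x)=\sum_v|E_v|\,t_v(x)\le\Delta\,t(x).$$

The *pattern* of $x$ is the collection of vectors $\phi_v(x)$, each taken up to sign. It determines $t(x)$ and $s(x)$. None of these quantities depends on the center columns of $D$.

Label each center by a row attaining $t_v(x)$, and reset $x(v)$ according to the sign. This gives a configuration with the same pattern and with $s(x)$ violated sets. By Lemma 3.4, w.o.p. every such configuration satisfies

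$$M\le2h\,s(x)/\Delta\le2h\,t(x).\tag{4}$$

**Lemma 3.7.** *W.o.p., no pattern has $0<s(x)<L^4\Delta/16$, and for each $s>0$ at most $\exp(O(s/(L^3\Delta)))$ patterns have $s(x)=s$.*

*Proof.* Take $L^2$ independent pair samples. By Lemma 3.6(c) and a union bound, with probability at least $1/2$ they together span all differences $S\triangle S'$ with $S,S'$ in a common family $E_v$. In that case the parities of $x$ on the kept differences determine its pattern.

Fix a pattern with $s(x)=s>0$ and a corresponding configuration. On a difference $S\triangle S'$ kept by $v$, the point agrees with $x_{i_0}$ unless $\ell(v)\ne i_0$ or one of $S,S'$ is violated. By (4), the expected number of disagreements is at most

$$L^2\rho h\,(M+2s/\Delta)\le\frac{4s}{L^4\Delta}.$$

Put $w=16s/(L^4\Delta)$. With probability at least $1/4$, the samples span all the differences and contain at most $w$ disagreements.

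If $w<1$, the pattern is therefore that of $x_{i_0}$, contradicting $s>0$. If $w\ge1$, some fixed outcome of the samples works for a quarter of all patterns with this value of $s$. Each of those patterns is specified by $i_0$ and its list of disagreements. There are thus at most $4n(d^{2k}+1)^w=\exp(O(Lw))$ patterns. ∎

### 3.5 Assembling the Certificate

Let $\Phi_v$ and $G_v$ be the matrices of Lemma 3.1 for the map $\phi_v$. Let $\varepsilon_v\in\{\pm1\}^n$ be column $v$ of $D$. Define

$$P_v(x)=\big\langle\varepsilon_v,\,G_v^{-1}\Phi_v^\top\phi_v(x)\big\rangle,\qquad H(x)=\sum_{v\in X}\big(1-x(v)P_v(x)\big).$$

Then $P_v(x_i)=x_i(v)$, so $H$ vanishes on every row. Moreover, $H$ is a linear combination of $1$ and the $\chi_S$ with $S\in\mathcal H$.

**Lemma 3.8.** *W.o.p., $H(x)\ge c_0t(x)/4$ for every $x$.*

*Proof.* Condition on the columns other than the centers. We may assume the conclusions of Lemmas 3.1 and 3.7, which concern only those columns. The vectors $\varepsilon_v$ remain independent and uniform.

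Fix $x$ and $v$, and put $a=G_v^{-1}\Phi_v^\top\phi_v(x)$. For any row $i$, choose the sign so that $\pm\phi_v(x)=\phi_v(x_i)-y$, where $y$ is supported on a fraction $\theta\le1/2$ of the coordinates. On its support, $y$ equals $2\phi_v(x_i)$, so $\|y\|^2=4\theta$.

Let $\mathbf e_i$ be the $i$th standard basis vector. Then $\pm a=\mathbf e_i-\beta$, where $\beta=G_v^{-1}\Phi_v^\top y$. Lemma 3.1 gives

$$\beta_i=\langle\psi_i,y\rangle=(2+O(1/L))\theta,\qquad \|\beta\|^2\le(4+O(1/L))\theta.$$

In particular $|a_i|\le1-\theta$. Since $\theta\ge t_v(x)$ for every $i$, it follows that

$$\|a\|_\infty\le1-t_v(x).$$

Now take $i$ to be a row attaining $t_v(x)$. Then

$$\|a\|_2^2=1-2\beta_i+\|\beta\|^2\le1+O(t_v(x)/L),\qquad \sum_{j\ne i}a_j^2\le5t_v(x).$$

Lemma 3.3 therefore gives $\mathbb E|P_v(x)|\le1-c_0t_v(x)/2$. We can also write

$$|P_v(x)|=\Big|a_i+\sum_{j\ne i}a_j\,\varepsilon_v(i)\varepsilon_v(j)\Big|.$$

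The products $\varepsilon_v(i)\varepsilon_v(j)$, over all $v$ and $j\neq i$, are independent signs. Changing one of them changes $|P_v(x)|$ by at most $2|a_j|$. For $t(x)>0$, McDiarmid's inequality gives

$$\Pr\Big[\sum_v(1-|P_v(x)|)<c_0t(x)/4\Big]\le e^{-\Omega(t(x))}\le e^{-\Omega(s(x)/\Delta)}.$$

This event depends on $x$ only through its pattern. By Lemma 3.7, the union of these events over all patterns with $s(x)>0$ has probability at most $d^ke^{-\Omega(L^4)}$.

If $s(x)=0$, then $|P_v(x)|=1$ for every $v$. In all cases $H(x)\ge\sum_v(1-|P_v(x)|)$, which completes the proof. ∎

*Proof of Proposition 2.1.* Let $U$ be the set of attributes covered by the families $E_v$, $v\in X$. By Lemmas 3.6(a) and 3.5(ii), $|U|\ge h/L^2-1\ge L^7$.

Every fit satisfies $\mathbb E_\nu H=0$. By Lemma 3.8, every $x$ in its support has $t(x)=0$ and $H(x)=0$. Thus, for each $v$, we have $\phi_v(x)=\pm\phi_v(x_{\ell(v)})$ for some row $\ell(v)$, and $x(v)P_v(x)=1$. Together these give

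$$\chi_S(x)=\chi_S(x_{\ell(v)})\qquad\text{for all }S\in E_v.$$

No set is violated, so by Lemma 3.4 all labels coincide.

Every $u\in U$ lies in at least $\Delta/L^2$ sets of the system. This is clear if $u$ lies in all members of some $E_v$. Otherwise $u$ lies in a difference $S\triangle S'$ within some $E_v$. By Lemma 3.6(c), the pair sample then covers $u$ with probability at least $1/2$. So $u$ lies in at least $1/(4\rho q)\ge\Delta$ sets.

Lemma 3.2 now shows that $x$ agrees with a row on all of $U$. Finally, for any $v\in X$, the $n$ vectors $(\chi_S(x_i))_{S\in E_v}$ are linearly independent. Hence the rows are distinct on $U$, and a fit must give each of them mass $1/n$. ∎

## 4 Merging Exposed Sets: Proof of Proposition 2.2

Use the sets $B_b$ as blocks. The *pivot* of $S\in\mathcal E$ is its unique attribute in $R$. Place $S$ in the family $E_b$ of the block containing its pivot. In this section we sample with $\rho=1$ and $q=1/(L^6\Delta_1)$.

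**A cohesive subsystem.** For a subsystem with blocks $Y$, define

$$\Psi=f(Y)-\sum_{b\in Y}|B_b|+2L^2|Y|\log(2|Y|)-\frac q2\sum_{b\in Y}|E_b|.$$

Since $f\le|U_0|$, inequality (1) says that the full system has $\Psi<0$. Choose a minimal subsystem $X$ with $\Psi<0$, and put $\mathcal E'=\bigcup_{b\in X}E_b$. A single block with an empty family has $\Psi=2L^2$, so $|X|\ge2$ or $\mathcal E'\ne\emptyset$.

For a nontrivial partition, the inequality $\sum_j\Psi(Y_j)>\Psi(X)$ gives (2), because the second and fourth terms of $\Psi$ are additive. So the subsystem is cohesive.

Deleting $S\in\mathcal E'$ lowers $f$ by $q$ times the probability that the rest of the sample does not span $S$. By minimality, this decrease is less than $q/2$. Hence

$$\Pr[S\in\Lambda(X)]\ge\tfrac12\qquad\text{for all }S\in\mathcal E'.\tag{5}$$

**Counting.** The *trace* of a configuration consists of its labels and its family of violated sets. By Lemma 3.4, w.o.p. every trace satisfies $M\le2qs$.

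Take $L^2$ independent samples. By (5), with probability at least $1/2$ they together span all of $\mathcal E'$. In that case a trace is determined by its labels and its kept violated sets.

For a given trace with $s>0$, at most $4L^2qs$ violated sets are kept with probability at least $3/4$. We now argue as in Lemma 3.7.

- If $4L^2qs<1$, then $M=0$ and the point agrees with $x_{i_0}$ on a spanning family. This contradicts $s>0$.
- Otherwise the number of traces with $s$ violations is at most $4n(nr+1)^{2qs}(d^k+1)^{4L^2qs}$.

Thus w.o.p. every trace with $s>0$ has $s\ge L^4\Delta_1/4$, and the number of traces with that value of $s$ is at most

$$\exp\!\big(O(s/(L^3\Delta_1))\big).\tag{6}$$

The collection of realizable traces does not depend on the columns in $R$. Indeed, an attribute $u\in R$ occurs in at most one block $b$, and only in sets of $E_b$. Any change to column $u$ is compensated by setting $x(u)=x_{\ell(b)}(u)$.

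**The certificate.** For a configuration, define

$$H(x,\ell)=\sum_{b\in X}\sum_{S\in E_b}T_S\big(\chi_S(x_{\ell(b)})-\chi_S(x)\big).$$

Only violated sets contribute. Expanding $T_S$ gives $H=2s+2Z$, where

$$Z=\sum_{b\in X}\ \sum_{u\in R\cap B_b}\ \sum_{i\ne\ell(b)}x_i(u)\,x_{\ell(b)}(u)\,c_{u,i},$$

$$c_{u,i}=\sum_{\text{violated }S\ni u}\chi_{S\setminus\{u\}}(x_i)\,\chi_{S\setminus\{u\}}(x_{\ell(b)}).$$

Condition on the columns outside $R$. By the first part of Lemma 3.1, w.o.p. for every $u\in R$ the matrix with entries $\chi_{S\setminus\{u\}}(x_i)$, indexed by $i$ and by the sets $S\in\mathcal E'$ containing $u$, has squared norm at most $2\Delta_1L^2$. For each trace we therefore have

$$\sum_{u,i}c_{u,i}^2\le2\Delta_1L^2s.$$

The signs $x_i(u)x_{\ell(b)}(u)$ are independent and uniform. Hoeffding's inequality gives

$$\Pr[Z\le-s]\le\exp\!\big(-s/(4\Delta_1L^2)\big).$$

Take a union bound using (6) and $s\ge L^4\Delta_1/4$. We conclude that w.o.p. $H>0$ for every configuration with $s>0$. Clearly $H=0$ when $s=0$.

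**Conclusion.** Suppose all $B_b$, $b\in X$, are exposed, and draw $x$ from a fit. Then $x$ determines labels $\ell(b)$, each uniform on $[n]$. Hence

$$\mathbb E\chi_S(x_{\ell(b)})=T_S/n=\mathbb E\chi_S(x),$$

and so $\mathbb EH=0$. It follows that $s=0$ almost surely, and therefore $M=0$. Thus $x$ agrees with a single row on all these sets $B_b$ and on all parities in $\mathcal E'$.

Let $u$ be an attribute covered by $\mathcal E'$ that lies in no $B_b$ with $b\in X$. By (5), the kept sets cover $u$ with probability at least $1/2$. So $u$ lies in at least $1/(2q)\ge\Delta$ members of $\mathcal E'$. By Lemma 3.2, $x$ agrees with the same row at $u$.

The union contains an exposed set, so the rows are distinct on it and each has mass $1/n$. The union is therefore exposed. ∎

## 5 Reconstruction from Noisy Tables: Proof of Theorem 1.3

Use the system $X$ and the polynomial $H$ of Section 3. To draw from $\pi$, choose $v\in X$ uniformly, choose $S,S'\in E_v$ independently and uniformly, and output $S\triangle S'$. Then

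$$\mathrm{dist}(x,y)=\frac1{2|X|}\sum_{v\in X}\big(1-\langle\phi_v(x),\phi_v(y)\rangle^2\big).$$

By hypercontractivity, w.o.p. the rows are at distance at least $0.49$ from each other and from any fixed point.

The adversary outputs any $y_1,\dots,y_n$ that have pairwise distances at least $0.49$ and whose parity counts are within $\eta$ of the released numbers. The true database is one such choice. The parity counts of the output are then within $2\eta$ of the $T_S$.

The coefficients of $P_v$ have $\ell_1$ norm at most $\|\Phi_vG_v^{-1}\varepsilon_v\|_2\le2\sqrt n$. Since $H$ vanishes on the rows, Lemma 3.8 gives

$$\frac{c_0}4\sum_jt(y_j)\le\sum_jH(y_j)-\sum_iH(x_i)\le4\eta\sqrt n\,|X|.$$

For any point $y$, inequality (4) gives

$$\min_i\mathrm{dist}(y,x_i)\le\frac{M+2t(y)}{|X|}\le\frac{(2h+2)\,t(y)}{|X|}.$$

Consequently $\sum_j\min_i\mathrm{dist}(y_j,x_i)=O(h\eta\sqrt n)$.

Match each output that is at distance less than $0.245$ from some row to its nearest row. By the triangle inequality these rows are distinct. Match the remaining outputs arbitrarily, which costs each of them at most five times its distance to the nearest row. Dividing by $n$ proves the theorem. ∎

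## A When the Tables Do Not Determine the Data

*Proof of Theorem 1.1(b).* By symmetry assume $|A|\le|B|$, so that $|B\cup C|\ge d/2$. Fix $a\in A$. Reveal the columns in $B\cup C$ and the unordered multiset of rows restricted to $A\cup C$. This determines every $T_S$ for which $S$ does not cross.

Group the rows by their values on $C$. Given the revealed information, the $A$-parts are uniformly permuted within each group. Column $a$ is therefore uniform subject to at most $2^{|C|}$ counts, and its conditional entropy is at least $n-2^{|C|}\log(n+1)$.

Each crossing $T_S$ takes at most $n+1$ values. So, given all the tables and the columns in $B\cup C$, column $a$ still has entropy at least $(1-\epsilon)n$.

If the tables determine the multiset of rows and the rows are distinct on $B\cup C$, then this information determines column $a$. That event therefore has probability at most $\epsilon$. The rows fail to be distinct on $B\cup C$ with probability at most $n^22^{-d/2}$. ∎

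*Proof of Theorem 1.2(b).* Every nonempty $U$ contains an attribute that lies in at most $k\tau$ members of $\mathcal H$ inside $U$. We can therefore order the attributes so that each one is the last element of at most $k\tau$ members of $\mathcal H$.

For each $v$, consider the sets

$$\{x:\ x(v)Q(x)>0\},$$

where $Q$ is a nonzero linear combination of the $\chi_{S\setminus\{v\}}$ with $v$ last in $S\in\mathcal H$. These are halfspaces in dimension at most $k\tau$, so they have VC dimension at most $k\tau$. Each has probability at least $2^{-k}$, because $Q$ has degree at most $k-1$ and does not involve $x(v)$.

The $\epsilon$-net theorem [3] says that, for a class of VC dimension $m$, a sample of size $O(\epsilon^{-1}(m\log(2/\epsilon)+\log(1/\delta)))$ meets every member of probability at least $\epsilon$, except with probability $\delta$. Take $\epsilon=2^{-k}$ and $\delta=2^{-L^2}$. For $n\ge K'(\tau+L^2)$, w.o.p. every one of the sets above contains a row.

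Suppose there is no strictly positive fit. Then $(T_S/n)_{S\in\mathcal H}$ lies on the boundary of the convex hull of the vectors $(\chi_S(x))_{S\in\mathcal H}$. A supporting hyperplane gives a nonconstant polynomial $P\ge0$, in the span of $1$ and the $\chi_S$, that vanishes on all rows.

Let $v$ be the last attribute on which $P$ depends, and write $P=P_0+x(v)Q$. At each row, $P$ is zero, and it is nonnegative after flipping $v$. Hence $x_i(v)Q(x_i)\le0$ for every $i$, a contradiction.

So there is a strictly positive fit $\nu$. For nonempty $U\notin\mathcal H$ and small $\gamma>0$, the function $\nu+\gamma\chi_U$ is another fit, and it has a different marginal on $U$. ∎
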